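# On the Convergence of a Smooth Penalty Algorithm under the Error Bound Condition: A Sharp Threshold for Constraints with Hölder Gradients

Claude

*Autonomous unpublished manuscript*

The smooth penalty algorithm of Liu, Wang, and Zhao multiplies its smoothing parameter by $\eta_1<1$ at every iteration and its penalty parameter by $\eta_2>1$ after every infeasible iterate. They proved that its accumulation points are Karush-Kuhn-Tucker (KKT) points under a generalized Mangasarian-Fromovitz condition. Suppose that the penalty function values are bounded and the constraint gradients are locally Hölder continuous with exponent $\alpha$. We prove that the local error bound condition guarantees KKT accumulation points for all such problems if and only if $\eta_1^\alpha\eta_2<1$. In this range, a constraint qualification strictly weaker than both the error bound condition and cone continuity is already sufficient, and it is necessary once an independent linear equation is adjoined to the constraints. For continuously differentiable data and arbitrary $\eta_1,\eta_2$, we also characterize the limit points at which finite feasibility holds for every objective function.

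## 1. Introduction

This paper concerns the nonconvex program

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\quad x\in R^n,\tag{NP}$$

with continuously differentiable $f$ and $g_i$. Its feasible set $\Omega_0$ is assumed nonempty, and, as in [1], all objective functions are nonnegative. Write $t^+=\max\{0,t\}$ and

$$v(x)=\sum_{i\in I}(g_i(x))^+,\qquad d(x)=\operatorname{dist}(x,\Omega_0).$$

The $l_1$ exact penalty function [2] is $f+\beta v$. Smooth penalty methods replace it by a differentiable approximation whose accuracy is controlled by a parameter $r>0$.

The method of [3] uses global minimizers of such approximations and is analyzed under the Mangasarian-Fromovitz constraint qualification (MFCQ). Liu, Wang, and Zhao [1] need only stationary points. Their main result [1, Theorem 3.6] assumes bounded penalty function values, bounded gradients, and a generalized MFCQ (GMFCQ) along the iterates. It concludes that the iterates are eventually feasible and that their accumulation points are KKT points. These assumptions exclude even a linear equation written as two inequalities.

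For a related smoothing method, [4] proves that feasible limit points are approximate KKT points. The weakest constraint qualification that turns this property into the KKT conditions is the cone-continuity property (CCP) [5], which does not cover the local error bound condition $d\le\kappa v$. Reference [6] proves that this error bound condition keeps the multiplier estimates of a safeguarded augmented Lagrangian method bounded when the constraint gradients are locally Lipschitz. In [7], a smoothed exact penalty method is analyzed under a nonsingularity condition, with a bounded penalty parameter computed from the constant in that condition. Stationary points of unsmoothed penalty functions are studied in [8].

Arguments based on bounded multipliers do not carry over to the algorithm of [1], whose multiplier estimates are unbounded whenever infinitely many iterates are infeasible. This already happens for the constraints $x\le0$, $-x\le0$ when $f'(0)\ne0$. We keep the parameter rule of [1], allow inexact stationary points, and prove the following results. In (a) and (b), the penalty function values are bounded and the constraint gradients are locally $\alpha$-Hölder.

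(a) If $\eta_1^\alpha\eta_2<1$, every accumulation point satisfying the error bound condition is a KKT point. If $\eta_1^\alpha\eta_2\ge1$, this is false for every admissible smoothing function, even when all iterates are local minimizers (Theorem 3.8). Uniform versions of the hypotheses, with bounded objective gradients, give explicit rates that also apply to unbounded sequences (Theorem 3.7).

(b) If $\eta_1^\alpha\eta_2<1$, a condition called $l_1$-CQ suffices (Theorem 3.6). It is strictly weaker than both CCP and the error bound condition. It is also necessary after one new variable, constrained to be zero, is adjoined to the problem (Theorem 3.10). The idea of fitting a constraint qualification to an algorithm comes from [5, 9].

(c) Both conclusions of [1, Theorem 3.6] hold under one weaker assumption, with no Hölder continuity (Theorem 3.11). Finite feasibility does not extend to the error bound condition. It holds at a limit point for every objective exactly when the active constraints with zero gradient are locally redundant and the others satisfy MFCQ (Theorem 3.13).

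Section 2 compares the gradients of the smooth penalty function with the subgradients of the exact one. Section 3 states the algorithm, proves (a)–(c), and ends with examples separating the constraint qualifications.

## 2. Smooth Approximation to the Subgradients of the $l_1$ Exact Penalty Function

We use the class of smoothing functions of [1]. Thus $\phi:R\to R_+$ satisfies:

(I) $\phi$ is convex and continuously differentiable, and $\phi'(0)>0$;

(II) $\phi$ has a finite limit at $-\infty$;

(III) $\phi(t)\ge t$ for $t>0$;

(IV) $\phi(t)/t\to1$ as $t\to+\infty$.

An example is $\phi(t)=\log(1+e^t)$. These properties give $0\le\phi'\le1$, $\phi'(t)\to0$ as $t\to-\infty$, $\phi(0)>0$, and $t^+\le\phi(t)\le t^++\phi(0)$. Convexity gives $\phi(0)\ge\phi(-s)+s\phi'(-s)$, so

$$s\phi'(-s)\le\phi(0)\qquad(s\ge0).\tag{2.1}$$

For $\beta,r>0$ put

$$P_{\beta,r}(x)=r\sum_{i\in I}\phi\Big(\frac{\beta g_i(x)}{r}\Big),\qquad f_{\beta,r}=f+P_{\beta,r},\qquad c=m\phi(0).$$

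Then

$$\beta v\le P_{\beta,r}\le\beta v+cr.\tag{2.2}$$

Let $\partial v(x)$ be the compact convex set of all vectors $\sum_i\theta_i\nabla g_i(x)$ with $\theta_i\in[0,1]$, where $\theta_i=1$ if $g_i(x)>0$ and $\theta_i=0$ if $g_i(x)<0$. The directional derivative of $v$ is

$$v'(x;h)=\max_{\xi\in\partial v(x)}\xi^Th.\tag{2.3}$$

We write $\partial Q=\beta\,\partial v$ for $Q=\beta v$, and $\partial Q=\{\nabla P_{\beta,r}\}$ for $Q=P_{\beta,r}$. By (2.3) and the separation theorem, Fermat's rule holds in both cases: if $S$ is smooth and $y$ is a local minimizer of $Q+S$, then $-\nabla S(y)\in\partial Q(y)$. For $x\in\Omega_0$, let $I(x)=\{i\mid g_i(x)=0\}$.

The closed Euclidean ball is denoted by $B(x,\rho)$. A *modulus on a ball $B$* is a nondecreasing subadditive function $\omega:R_+\to R_+$ such that $\omega(t)\to0$ as $t\downarrow0$ and

$$\sum_{i\in I}\|\nabla g_i(y)-\nabla g_i(z)\|\le\omega(\|y-z\|)\qquad(y,z\in B).$$

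Every ball has a modulus, namely the supremum of the left side over $\|y-z\|\le t$. Subadditivity gives $\omega(Mt)\le(M+1)\omega(t)$ for $M>0$. For $0<\alpha\le1$, the constraint gradients are *$\alpha$-Hölder near $x^*$* if some function $Lt^\alpha$ is a modulus on a ball centered at $x^*$.

**Lemma 2.1.** *Let $Q$ be $\beta v$ or $P_{\beta,r}$, and let $\omega$ be a modulus on a ball containing $x$ and $y$. Then for every $w\in\partial Q(x)$,*

$$Q(y)\ge Q(x)+w^T(y-x)-\beta\,\omega(\|y-x\|)\,\|y-x\|.$$

*Proof.* We have $Q=\sum_i q(g_i)$ for a convex function $q$, and $w=\sum_i\lambda_i\nabla g_i(x)$, where $\lambda_i\in[0,\beta]$ is a subgradient of $q$ at $g_i(x)$. Hence

$$\begin{aligned}Q(y)-Q(x)&\ge\sum_i\lambda_i\big(g_i(y)-g_i(x)\big)\\&=w^T(y-x)+\int_0^1\sum_i\lambda_i\big(\nabla g_i(x+s(y-x))-\nabla g_i(x)\big)^T(y-x)\,ds.\end{aligned}$$

The integrand is at least $-\beta\omega(\|y-x\|)\|y-x\|$. □

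The next lemma transfers a subgradient from one penalty term to another. It adapts the quantitative Attouch theorem for weakly convex functions [10, Theorem 5.1] to a general modulus. Related estimates for smoothing appear in [11].

**Lemma 2.2.** *Let $Q\in\{\beta v,P_{\beta,r}\}$ and $\widetilde Q\in\{bv,P_{b,r}\}$, where $\beta,b,r>0$. Suppose that $\omega$ is a modulus on $B(x,t)$, $t>0$, and*

$$\widetilde Q(z)-Q(z)\ge\widetilde Q(x)-Q(x)-cr\qquad(z\in B(x,t)).\tag{2.4}$$

*Then for every $w\in\partial Q(x)$ there are $y\in B(x,t)$ and $u\in\partial\widetilde Q(y)$ such that*

$$\|u-w\|\le3\Big(\frac{cr}{t}+\beta\omega(t)\Big),\qquad\widetilde Q(y)\le\widetilde Q(x)+t\|w\|.$$

*Proof.* Put $\Delta=cr+\beta t\omega(t)>0$ and $H(z)=\widetilde Q(z)-w^T(z-x)$. By (2.4) and Lemma 2.1, $H\ge H(x)-\Delta$ on $B(x,t)$. Let $y$ minimize $H(z)+2\Delta t^{-2}\|z-x\|^2$ on this ball. Then

$$H(y)+2\Delta t^{-2}\|y-x\|^2\le H(x)=\widetilde Q(x).$$

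This gives the bound on $\widetilde Q(y)$, and also $\|y-x\|\le t/\sqrt2$. So $y$ is an interior point, and Fermat's rule shows that $u=w-4\Delta t^{-2}(y-x)$ belongs to $\partial\widetilde Q(y)$. Finally, $\|u-w\|\le2\sqrt2\,\Delta/t\le3\Delta/t$. □

The following lemma combines two known ideas. One is the absence of stationary points near a set of sharp minima [12]. The other is the existence of bounded multipliers under an error bound (see [13]).

**Lemma 2.3.** *Suppose that $\omega$ is a modulus on $B(y,\rho)$ and that $d\le\kappa v$ on this ball, where $\kappa,\rho>0$. Let $Q\in\{bv,P_{b,r}\}$ and $w\in\partial Q(y)$, and assume*

$$d(y)\le\rho,\qquad4\kappa\,\omega(d(y))\le1,\qquad4\kappa\|w\|\le b.\tag{2.5}$$

(1) *If $Q=P_{b,r}$, then $v(y)\le2cr/b$.*

(2) *If $Q=bv$, then $y\in\Omega_0$ and $w\in\kappa\|w\|\,\partial v(y)$.*

*Proof.* Let $z$ be a feasible point nearest to $y$. Lemma 2.1, (2.2), and (2.5) give

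$$Q(z)\ge bv(y)-\big(\|w\|+b\,\omega(d(y))\big)\kappa v(y)\ge\tfrac12bv(y).$$

In case (1) we have $Q(z)\le cr$, which proves the assertion.

In case (2) we have $Q(z)=0$. Hence $y\in\Omega_0$, and $w$ is a nonnegative combination of the vectors $\nabla g_i(y)$, $i\in I(y)$. Fix $h\in R^n$, and for small $s>0$ let $z_s$ be a feasible point nearest to $y+sh$. Then $\|z_s-y\|\le2s\|h\|$. For $i\in I(y)$,

$$0\ge g_i(z_s)=\nabla g_i(y)^T(z_s-y)+o(s),$$

so $w^T(z_s-y)\le o(s)$. Therefore

$$s\,w^Th=w^T(y+sh-z_s)+w^T(z_s-y)\le\kappa\|w\|\,v(y+sh)+o(s).$$

Thus $w^Th\le\kappa\|w\|v'(y;h)$ for every $h$. By (2.3) and the separation theorem, $w\in\kappa\|w\|\partial v(y)$. □

## 3. The Algorithm and Sharp Conditions for Its Convergence

We study the algorithm of [1] with a tolerance added in Step 1.

**Algorithm**

*Step 0.* Choose $0<\eta_1<1<\eta_2$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Set $\beta_1=r_1=1$ and $k=1$.

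*Step 1.* Compute $x^k$ with $\|\nabla f_{\beta_k,r_k}(x^k)\|\le\varepsilon_k$.

*Step 2.* Set $r_{k+1}=\eta_1r_k$. Set $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_0$, and $\beta_{k+1}=\eta_2\beta_k$ otherwise.

*Step 3.* Increase $k$ by one and go to Step 1.

Below, $\{x^k\}$ is an infinite sequence generated in this way, and $P_k=P_{\beta_k,r_k}$. We call the sequence *exact* if all $\varepsilon_k=0$, which is the case treated in [1]. If only finitely many iterates are infeasible, $\beta_k$ is eventually constant. Otherwise $\beta_k\to\infty$.

The first assumption and the first lemma come from [1].

$(A_1)$ The values $f_{\beta_k,r_k}(x^k)$ are bounded.

**Lemma 3.1.** *Under $(A_1)$, the sequence $\{\beta_kv(x^k)\}$ is bounded and $v(x^k)\to0$. In particular, all accumulation points are feasible.*

*Proof.* By (2.2) and $f\ge0$, we have $\beta_kv(x^k)\le f_{\beta_k,r_k}(x^k)$. Either $v(x^k)=0$ for large $k$, or $\beta_k\to\infty$. □

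The second assumption refers to a modulus $\omega$, which is specified in each statement.

$(A_2)$ $\beta_k\,\omega(r_k)\to0$.

It holds if $\{\beta_k\}$ is bounded, and it holds for affine constraints with $\omega=0$. Since

$$\beta_kr_k^\alpha\le(\eta_1^\alpha\eta_2)^{k-1},\tag{3.1}$$

it also holds for every generated sequence when $\omega(t)=Lt^\alpha$ and $\eta_1^\alpha\eta_2<1$.

**Lemma 3.2.** *Let $K$ be an infinite index set on which $\{\nabla f(x^k)\}$ is bounded. Suppose that, for some $\rho>0$, $\omega$ is a modulus on $B(x^k,\rho)$ for all large $k\in K$, and that $(A_1)$ and $(A_2)$ hold. Then for large $k\in K$ there are $y^k$, $b_k>0$, and $u^k\in b_k\partial v(y^k)$ such that, along $K$,*

$$b_k\to\infty,\qquad y^k-x^k\to0,\qquad\nabla f(x^k)+u^k\to0,\qquad\sup b_kv(y^k)<\infty.\tag{3.2}$$

*If $\omega(t)=Lt^\alpha$ and $\eta_1^\alpha\eta_2<1$, one can also arrange that*

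$$\|y^k-x^k\|\le\Big(\frac{r_k}{\beta_k}\Big)^{\frac1{1+\alpha}},\qquad\|\nabla f(x^k)+u^k\|\le\varepsilon_k+3(c+L)(\eta_1^\alpha\eta_2)^{\frac{k-1}{1+\alpha}}.\tag{3.3}$$

*Proof.* We first choose $t_k\to0$ such that

$$E_k:=\frac{cr_k}{t_k}+\beta_k\omega(t_k)\to0.$$

Put $\gamma_k=\beta_k\omega(r_k)$, $M_k=(\gamma_k+r_k)^{-1/2}$, and $t_k=M_kr_k$. Then $t_k\le\sqrt{r_k}$ and $E_k\le c/M_k+(M_k+1)\gamma_k\to0$. In the Hölder case we take instead

$$t_k=(r_k/\beta_k)^{1/(1+\alpha)},\qquad\text{so that}\qquad E_k=(c+L)(\beta_kr_k^\alpha)^{1/(1+\alpha)}.\tag{3.4}$$

Let $b_k=\beta_k$ if $x^k\notin\Omega_0$, and $b_k=\beta_k+k$ otherwise. Then $b_k\to\infty$ and $b_kv(x^k)=\beta_kv(x^k)$. By (2.2), the function $b_kv-P_k$ is at least $-cr_k$ everywhere and is nonpositive at $x^k$. So (2.4) holds with $Q=P_k$, $\widetilde Q=b_kv$, and $x=x^k$.

Apply Lemma 2.2 with $t=t_k\le\rho$ and $w=\nabla P_k(x^k)$. Since $\|\nabla f(x^k)+w\|\le\varepsilon_k$, we obtain $y^k\in B(x^k,t_k)$ and $u^k\in b_k\partial v(y^k)$ with

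$$\|\nabla f(x^k)+u^k\|\le\varepsilon_k+3E_k,\qquad b_kv(y^k)\le\beta_kv(x^k)+t_k\big(\|\nabla f(x^k)\|+\varepsilon_k\big).$$

Now (3.2) follows from Lemma 3.1, and (3.3) follows from (3.1) and (3.4). □

For $x^*\in\Omega_0$, let

$$C(x^*)=\Big\{\sum_{i\in I(x^*)}\lambda_i\nabla g_i(x^*)\ \Big|\ \lambda_i\ge0\Big\}.$$

Thus $x^*$ is a KKT point exactly when $-\nabla f(x^*)\in C(x^*)$.

**Definition 3.3** (see [5, 6]). A point $x^*\in\Omega_0$ satisfies the *error bound condition* if $d\le\kappa v$ near $x^*$ for some $\kappa>0$. It satisfies *CCP* if $C(x^*)$ contains every limit of vectors $\sum_{i\in I(x^*)}\lambda_i^k\nabla g_i(y^k)$ with $y^k\to x^*$ and $\lambda_i^k\ge0$.

Lemma 3.2 suggests testing only those multipliers that the exact penalty function can produce.

**Definition 3.4.** For $x^*\in\Omega_0$, let $D(x^*)$ be the set of limits of sequences $u^k\in b_k\partial v(y^k)$ with $y^k\to x^*$, $b_k>0$, and $\sup b_kv(y^k)<\infty$. We say that $x^*$ satisfies *$l_1$-CQ* if $D(x^*)\subseteq C(x^*)$.

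This condition does not involve $f$, $\phi$, $\eta_1$, or $\eta_2$.

**Proposition 3.5.** *Each of CCP and the error bound condition implies $l_1$-CQ.*

*Proof.* Let $u^k\to u$ be as in Definition 3.4. For $y$ near $x^*$ and $b\ge0$, every element of $b\,\partial v(y)$ has the form $\sum_{i\in I(x^*)}\lambda_i\nabla g_i(y)$ with $0\le\lambda_i\le b$. This proves the assertion for CCP. It also shows that $u\in C(x^*)$ whenever $\{b_k\}$ has a bounded subsequence.

Suppose that the error bound condition holds and $b_k\to\infty$. For large $k$, Lemma 2.3(2) applies at $y^k$ and gives $u^k\in\kappa\|u^k\|\partial v(y^k)$. The factors $\kappa\|u^k\|$ are bounded, so again $u\in C(x^*)$. □

**Theorem 3.6.** *Let $x^*$ be an accumulation point of $\{x^k\}$, and let $\omega$ be a modulus on a ball centered at $x^*$. If $(A_1)$ and $(A_2)$ hold, then*

(1) *$x^*\in\Omega_0$ and $-\nabla f(x^*)\in D(x^*)$;*

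(2) *$x^*$ is a KKT point of* (NP) *if it satisfies $l_1$-CQ, and in particular if it satisfies the error bound condition.*

*These conclusions therefore hold under $(A_1)$ whenever the constraint gradients are $\alpha$-Hölder near $x^*$ and $\eta_1^\alpha\eta_2<1$.*

*Proof.* Feasibility follows from Lemma 3.1. Let $x^k\to x^*$ along $K$. Lemma 3.2 applies with $\rho$ equal to half the radius of the given ball. By (3.2), $y^k\to x^*$ and $u^k\to-\nabla f(x^*)$ along $K$, with $b_kv(y^k)$ bounded. This proves (1). Assertion (2) follows from Definition 3.4 and Proposition 3.5, and the last statement follows from (3.1). □

A feature of [1] is that the iterates may be unbounded. The next theorem retains this feature and gives rates.

**Theorem 3.7.** *Suppose that $(A_1)$ holds and that $\{\nabla f(x^k)\}$ is bounded on an infinite index set $K$. Suppose that there are $\kappa,\rho>0$ and $\omega$ such that, for all large $k\in K$, $\omega$ is a modulus on $B(x^k,\rho)$ and $d\le\kappa v$ on this ball. Then the following hold for all large $k\in K$.*

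(1) *We have $v(x^k)\le2m\phi(0)\,r_k/\beta_k$, and hence $d(x^k)\le2\kappa m\phi(0)\,r_k/\beta_k$.*

(2) *Under $(A_2)$, there are feasible points $y^k$ and multipliers $\mu_i^k$ with*

$$0\le\mu_i^k\le\kappa\big(\|\nabla f(x^k)\|+1\big),\qquad\mu_i^kg_i(y^k)=0,$$

*such that $y^k-x^k\to0$ and $\nabla f(x^k)+\sum_i\mu_i^k\nabla g_i(y^k)\to0$ along $K$.*

(3) *If $\omega(t)=Lt^\alpha$ and $\eta_1^\alpha\eta_2<1$, these can be chosen so that* (3.3) *holds with $u^k=\sum_i\mu_i^k\nabla g_i(y^k)$.*

*Proof.* If $\{\beta_k\}$ is bounded, the iterates are eventually feasible and (1) is trivial. Otherwise $\beta_k\to\infty$. Along $K$, the vectors $\nabla P_k(x^k)$ are bounded and $d(x^k)\le\kappa v(x^k)\to0$. So (2.5) eventually holds at $x^k$ with $b=\beta_k$, and Lemma 2.3(1) gives (1).

For (2) and (3), take $y^k,b_k,u^k$ from Lemma 3.2. For large $k\in K$ we have $B(y^k,\rho/2)\subseteq B(x^k,\rho)$ and $\|u^k\|\le\|\nabla f(x^k)\|+1$. Moreover, $b_k\to\infty$ and $d(y^k)\le\kappa v(y^k)\to0$. Lemma 2.3(2) therefore gives $y^k\in\Omega_0$ and $u^k\in\kappa\|u^k\|\partial v(y^k)$. The coefficients in this inclusion are the required multipliers. □

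The points $y^k$ and multipliers $\mu_i^k$ certify the quality of $x^k$; the algorithm does not compute them. We now show that the restriction on $\eta_1,\eta_2$ is exact, including the boundary case.

**Theorem 3.8.** *Fix $\phi$, $\alpha\in(0,1]$, and $0<\eta_1<1<\eta_2$. The following are equivalent.*

(a) *$\eta_1^\alpha\eta_2<1$.*

(b) *For every problem* (NP) *with locally $\alpha$-Hölder constraint gradients and every generated sequence satisfying $(A_1)$, each accumulation point that satisfies the error bound condition is a KKT point.*

*If* (a) *fails, then* (b) *fails for a convergent exact sequence of local minimizers of $f_{\beta_k,r_k}$, on a problem with a strongly convex quadratic objective and $d\le v$ everywhere.*

*Proof.* Theorem 3.6 shows that (a) implies (b). Suppose that $\eta_1^\alpha\eta_2\ge1$. Put $p=1+\alpha$, choose $\sigma\in(0,1]$ with $\phi'(-\sigma)>0$, and let $a=\sigma\phi'(-\sigma)$. Consider

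$$\begin{aligned}\min\quad&\tfrac a2\big[(x_1+1)^2+x_2^2+(x_3-1)^2\big]\\\text{s.t.}\quad&x_2-|x_1|^p\le0,\quad-x_2-|x_1|^p\le0,\quad x_3\le0,\quad-x_3\le0.\end{aligned}\tag{3.5}$$

The constraint gradients are $\alpha$-Hölder, and $v(x)=(|x_2|-|x_1|^p)^++|x_3|$. Moving only $x_2$ and $x_3$ shows that $d\le v$. The origin is feasible. It is not a KKT point, because $C(0)=\{0\}\times R^2$ and $\nabla f(0)=(a,0,-a)$.

Let $\beta\ge1\ge r>0$ satisfy $\beta r^\alpha\ge1$, and define

$$\begin{aligned}F_1(t)&=\tfrac a2(t+1)^2+2r\phi(-\beta|t|^p/r),\\F_3(t)&=\tfrac a2(t-1)^2+r\phi(\beta t/r)+r\phi(-\beta t/r).\end{aligned}$$

By convexity of $\phi$,

$$f_{\beta,r}(x)\ge F_1(x_1)+F_3(x_3),\quad\text{with equality when }x_2=0.\tag{3.6}$$

The function $F_3$ is strongly convex and $F_3'(0)=-a$. Its minimizer $\bar x_3$ is therefore positive, and

$$\beta\bar x_3\le F_3(\bar x_3)\le F_3(0)\le a/2+2\phi(0).\tag{3.7}$$

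For $t>0$,

$$F_1'(t)=a(t+1)-2p\beta t^\alpha\phi'(-\beta t^p/r).$$

At $\tau=(\sigma r/\beta)^{1/p}\le1$ we have $\beta\tau^\alpha=\sigma^{\alpha/p}(\beta r^\alpha)^{1/p}\ge\sigma$. Hence $F_1'(\tau)\le2a-2pa<0$. On the other hand, (2.1) gives $F_1'(t)>a-2pr\phi(0)/t$, so $F_1'(t)>0$ for all $t\ge T:=2pr\phi(0)/a$. Thus $\tau<T$, and $F_1$ attains its minimum over $[\tau,T]$ at an interior point $\bar x_1$. This point satisfies

$$0<\bar x_1<2pr\phi(0)/a,\qquad F_1(\bar x_1)\le F_1(\tau)\le2a+2\phi(0).\tag{3.8}$$

By (3.6), $(\bar x_1,0,\bar x_3)$ is a local minimizer of $f_{\beta,r}$. It is infeasible because $\bar x_3>0$.

Let $x^k$ be this point for $\beta_k=\eta_2^{k-1}$ and $r_k=\eta_1^{k-1}$, which satisfy $\beta_kr_k^\alpha\ge1$. Since every $x^k$ is infeasible, these are the parameters produced by Step 2. By (3.6)–(3.8), $(A_1)$ holds and $x^k\to0$. □

For $\alpha=1$, the data in (3.5) are polynomials of degree at most two, so further smoothness cannot relax the condition $\eta_1\eta_2<1$. Letting $\alpha\downarrow0$ shows that no fixed pair $\eta_1,\eta_2$ works for all continuously differentiable constraints.

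The remaining necessity results concern exact sequences. We obtain them from inexact sequences by a standard bump function construction.

**Lemma 3.9.** *Let $\{z^k\}$ consist of distinct points, none of which is an accumulation point of the sequence, and let $e^k\to0$. Then there is a continuously differentiable function $\psi$ with $|\psi|\le1$ and $\nabla\psi(z^k)=-e^k$ for all $k$.*

*Proof.* Choose $0<\rho_k\le1/(1+\|e^k\|)$ no larger than one third of the distance from $z^k$ to the other points. The balls $B(z^k,\rho_k)$ are disjoint. Let $\chi$ be smooth, with values in $[0,1]$, equal to one near zero, and supported in the unit ball. Put

$$\psi_k(z)=-\chi\big((z-z^k)/\rho_k\big)\,(e^k)^T(z-z^k).$$

Then $|\psi_k|\le\min\{1,\|e^k\|\}$ and $\|\nabla\psi_k\|\le(1+\sup\|\nabla\chi\|)\|e^k\|$. Since the supports are disjoint and $e^k\to0$, both $\sum_k\psi_k$ and $\sum_k\nabla\psi_k$ converge uniformly. The function $\psi=\sum_k\psi_k$ has the required properties. □

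**Theorem 3.10.** *Suppose that the constraint gradients are $\alpha$-Hölder near $x^*\in\Omega_0$, that $\eta_1^\alpha\eta_2<1$, and that $l_1$-CQ fails at $x^*$. For the constraints*

$$g_i(x)\le0\ \ (i\in I),\qquad s\le0,\qquad-s\le0\tag{3.9}$$

*on $R^{n+1}$, there are a coercive continuously differentiable objective and a bounded exact sequence satisfying $(A_1)$ for which $(x^*,0)$ is an accumulation point but not a KKT point.*

*Proof.* Put $\beta_k=\eta_2^{k-1}$ and $r_k=\eta_1^{k-1}$, and let $P_k$ refer to the original constraints. Take $u\in D(x^*)\setminus C(x^*)$, with sequences $y^l,b_l,u^l$ as in Definition 3.4. The proof of Proposition 3.5 shows that $b_l\to\infty$.

After passing to a subsequence, we can write $b_l=\theta_l\beta_{k_l}$, where $k_l$ is strictly increasing, $\theta_l\in[1,\eta_2)$, and $\theta_l\to\theta$. Replace $u^l$ by $u^l/\theta_l$ and $u$ by $u/\theta$. As $C(x^*)$ is a cone, we may thus assume $b_l=\beta_{k_l}$.

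Let $f^0(x)=1+\frac12\|x-x^*-u\|^2$, so that $\nabla f^0(x^*)=-u$. For $k=k_l$ with $l$ large, apply Lemma 2.2 at $y^l$ with $Q=\beta_kv$, $\widetilde Q=P_k$, $w=u^l$, and the radius $t_k$ of (3.4). Condition (2.4) follows from (2.2). This yields points $x^{k_l}\to x^*$ such that $\nabla P_{k_l}(x^{k_l})\to u$ and $P_{k_l}(x^{k_l})$ is bounded.

For every other $k$, let $x^k$ be a global minimizer of $f^0+P_k$. Its value is at most $f^0(x^*)+c$. Along the whole sequence, then, $x^k$ and $(f^0+P_k)(x^k)$ are bounded and $\nabla(f^0+P_k)(x^k)\to0$.

The function $G_k(s)=s^2+r_k\phi(\beta_ks/r_k)+r_k\phi(-\beta_ks/r_k)$ satisfies $G_k'(0)=0$. Choose positive numbers $s_k$, strictly decreasing to zero, with $|G_k'(s_k)|\le1/k$ and $G_k(s_k)\le2\phi(0)+1$. All points $z^k=(x^k,s_k)$ violate (3.9), so our parameters agree with Step 2. These points are distinct, and none is an accumulation point of $\{z^k\}$.

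Apply Lemma 3.9 with $e^k=(\nabla(f^0+P_k)(x^k),G_k'(s_k))$. For the nonnegative coercive objective $f^0(x)+s^2+\psi(x,s)$, the sequence $\{z^k\}$ is exact and satisfies $(A_1)$. It accumulates at $(x^*,0)$, where $\nabla\psi=0$ by continuity. The KKT conditions at that point would give $u\in C(x^*)$, which is false. □

The extra variable serves only to force the penalty parameter to increase, and we do not claim necessity without it. In the Hölder setting with $\eta_1^\alpha\eta_2<1$, any constraint qualification that guarantees KKT accumulation points and is preserved by the enlargement (3.9) must therefore imply $l_1$-CQ.

We turn to finite feasibility. From here on, no Hölder condition and no relation between $\eta_1$ and $\eta_2$ are needed. The sufficiency argument refines that of [1] and uses the following assumption.

$(A_3)$ Every infinite set of indices of infeasible iterates has an infinite subset $K_0$ for which there are vectors $h^k$, indices $j_k\in I$, constants $M,\delta>0$, and numbers $0\le\sigma_k\to0$ such that, for $k\in K_0$,

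$$\begin{gathered}\nabla f(x^k)^Th^k+\varepsilon_k\|h^k\|\le M,\\\nabla g_i(x^k)^Th^k\le M(-g_i(x^k))^++\sigma_k\quad(i\in I),\\g_{j_k}(x^k)>0,\qquad\nabla g_{j_k}(x^k)^Th^k\le-\delta.\end{gathered}\tag{3.10}$$

The hypotheses of [1, Theorem 3.6] imply $(A_3)$. There, all gradients are bounded along the iterates. In addition, GMFCQ provides in each subsequence a further subsequence $K_0$ and a vector $h$ such that $\limsup_{K_0}\nabla g_i(x^k)^Th<0$ whenever $\limsup_{K_0}g_i(x^k)\ge0$. The other constraints are eventually negative and bounded away from zero on $K_0$. So (3.10) holds with $h^k=h$ after finitely many indices are discarded.

Assumption $(A_3)$ also holds for every exact sequence on a convex problem with a Slater point $\bar x$, with no boundedness assumption. In that case one takes $h^k=\bar x-x^k$ and uses the gradient inequality.

**Theorem 3.11.** *Under $(A_3)$ alone,*

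(1) *$x^k\in\Omega_0$ for all large $k$;*

(2) *every accumulation point of $\{x^k\}$ is a KKT point of* (NP).

*Proof.* Put $\theta_i^k=\phi'(\beta_kg_i(x^k)/r_k)\in[0,1]$. Step 1 and (2.1) give

$$\Big\|\nabla f(x^k)+\beta_k\sum_i\theta_i^k\nabla g_i(x^k)\Big\|\le\varepsilon_k,\qquad\beta_k\theta_i^k(-g_i(x^k))^+\le\phi(0)r_k.\tag{3.11}$$

Suppose that (3.10) holds on an infinite set $K_0$. Then $\beta_k\to\infty$, and $\theta_{j_k}^k\ge\phi'(0)$ on $K_0$. Hence, for $k\in K_0$,

$$-\frac M{\beta_k}\le\sum_i\theta_i^k\nabla g_i(x^k)^Th^k\le-\delta\phi'(0)+\frac{Mcr_k}{\beta_k}+m\sigma_k.$$

In the limit this gives $0\le-\delta\phi'(0)$, a contradiction. By $(A_3)$, only finitely many iterates are infeasible.

Consequently, the multipliers $\beta_k\theta_i^k$ are bounded. Given an accumulation point, pass to a subsequence converging to it on which the multipliers also converge. The limits of the two inequalities in (3.11) are stationarity and complementarity. □

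At a limit point, the exact condition for finite feasibility has a simple form.

**Definition 3.12.** For $x^*\in\Omega_0$, let $J=\{i\in I(x^*)\mid\nabla g_i(x^*)\ne0\}$. We say that $x^*$ satisfies the *reduced MFCQ* if

(i) there is $h\in R^n$ with $\nabla g_i(x^*)^Th<0$ for all $i\in J$;

(ii) every $x$ sufficiently near $x^*$ with $g_i(x)\le0$ for all $i\in J$ belongs to $\Omega_0$.

**Theorem 3.13.** *Fix the constraints, $\phi$, $\eta_1$, $\eta_2$, and $x^*\in\Omega_0$. The following are equivalent.*

(a) *The point $x^*$ satisfies the reduced MFCQ.*

(b) *For every objective and every generated sequence, each subsequence converging to $x^*$ has only finitely many infeasible terms.*

(c) *For every coercive continuously differentiable objective, each exact sequence that satisfies $(A_1)$ and converges to $x^*$ has only finitely many infeasible terms.*

*Proof.* Assume (a), and suppose that a subsequence of infeasible iterates converges to $x^*$. By (ii), each of its terms eventually violates a constraint in $J$. The gradients of the other active constraints tend to zero, and the inactive constraints stay negative and bounded away from zero. By (i), condition (3.10) holds on a tail of the subsequence with $h^k=h$. The proof of Theorem 3.11 shows that this is impossible. So (a) implies (b), and (b) clearly implies (c).

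Now suppose that (a) fails. We claim that, for each fixed $\beta\ge1$ and all sufficiently small $r>0$, the open set

$$U(\beta,r)=\big\{x\notin\Omega_0\ \big|\ \|x-x^*\|<1/\beta,\ P_{\beta,r}(x)<1,\ \|\nabla P_{\beta,r}(x)\|<1/\beta\big\}$$

is nonempty.

*Case 1: (i) holds and (ii) fails.* There are infeasible points $z$ arbitrarily near $x^*$ with $g_i(z)\le0$ for all $i\in J$. Choose one so near that $g_i(z)<0$ for $i\notin I(x^*)$, $\nabla g_i(z)^Th<0$ for $i\in J$, and

$$\|z-x^*\|<1/\beta,\qquad\beta v(z)<1,\qquad\beta\sum_{i\in I(x^*)\setminus J}\|\nabla g_i(z)\|<1/\beta.$$

For small $s>0$, the point $x=z+sh$ is infeasible, satisfies the same strict inequalities, and has $g_i(x)<0$ for $i\in J$. As $r\downarrow0$, we have $P_{\beta,r}(x)\to\beta v(x)$, and $\phi'(\beta g_i(x)/r)\to0$ for every $i$ outside $I(x^*)\setminus J$. Thus $x\in U(\beta,r)$ for small $r$.

*Case 2: (i) fails.* Write $a_i=\nabla g_i(x^*)$ and $G(h)=\sum_{i\in J}\phi(a_i^Th)$. Since $G$ is continuously differentiable and bounded below, $\inf\|\nabla G\|=0$. The set $\{h\mid\beta\|\nabla G(h)\|<1/\beta\}$ is therefore nonempty and open. Choose $h$ in this set outside the finitely many hyperplanes $a_i^Th=0$, $i\in J$. As (i) fails, $a_j^Th>0$ for some $j\in J$.

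For $x=x^*+(r/\beta)h$ and $r\downarrow0$, we have

$$\frac{\beta g_i(x)}r\to a_i^Th\ \ (i\in I(x^*)),\qquad\frac{\beta g_i(x)}r\to-\infty\ \ (i\notin I(x^*)).$$

Hence $g_j(x)>0$ for small $r$, $P_{\beta,r}(x)\to0$, and $\nabla P_{\beta,r}(x)\to\beta\nabla G(h)$. This proves the claim.

Let $f^0(x)=1+\|x-x^*\|^2$. Since $P_{\beta,r}(x^*)\le cr$, the open set

$$V(\beta,r)=\big\{x\ \big|\ \|x-x^*\|^2+P_{\beta,r}(x)<2cr,\ \|\nabla(f^0+P_{\beta,r})(x)\|<r\big\}$$

contains a global minimizer of $f^0+P_{\beta,r}$. Starting with $\beta_1=r_1=1$, choose $x^k\in U(\beta_k,r_k)$ if this set is nonempty, and $x^k\in V(\beta_k,r_k)$ otherwise. Take $x^k$ different from $x^*,x^1,\dots,x^{k-1}$, and update the parameters by Step 2.

Infinitely many $x^k$ are infeasible. Otherwise $\beta_k$ would be eventually constant, and the claim would give $x^k\in U(\beta_k,r_k)$ for all large $k$, a contradiction. Hence $\beta_k\to\infty$. The definitions of $U$ and $V$ now show that $x^k\to x^*$, that $(f^0+P_k)(x^k)$ is bounded, and that $e^k=\nabla(f^0+P_k)(x^k)\to0$.

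Take $\psi$ from Lemma 3.9. For the nonnegative coercive objective $f^0+\psi$, the sequence $\{x^k\}$ is exact and satisfies $(A_1)$. So (c) fails. □

**Example 3.14.** In $R^2$, let

$$g_1(x)=x_2-x_1^2,\qquad g_2(x)=x_2^3,\qquad g_3(x)=-x_1^2.$$

Then $\Omega_0=\{x\mid x_2\le0\}$ and $C(0)=\{0\}\times R_+$. The error bound condition fails at the origin, since $d(t,t^2)=t^2$ and $v(t,t^2)=t^6$. CCP also fails, since $t^{-1}\nabla g_3(t,0)=(-2,0)$ for $t>0$.

However, $\nabla g_3$ vanishes wherever $g_3\ge0$. Every element of $b\,\partial v(y)$ therefore has the form

$$(-2\lambda_1y_1,\ \lambda_1+3\lambda_2y_2^2),\qquad\lambda_1,\lambda_2\ge0.$$

If such vectors converge as $y\to0$, then $\lambda_1$ stays bounded and the limit belongs to $C(0)$. So $l_1$-CQ holds at the origin, although neither condition in Proposition 3.5 does.

In $R$, the constraints $x\le0$, $x^3\le0$ satisfy the reduced MFCQ at zero but not MFCQ. The constraints $x\le0$, $-x\le0$ satisfy the error bound condition but not the reduced MFCQ. For the latter system, Theorems 3.6 and 3.7 apply to every sequence satisfying $(A_1)$, while Theorem 3.13 shows that finite feasibility can fail.
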